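# Few Features, Long Horizon: Minimax Regret with Linear Optimal Action Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning when the optimal action values are linear in $d$ known features and no structure is imposed on the dynamics. The number of samples needed can be exponential in $d$. Existing upper bounds are far weaker: they are exponential in the planning horizon, or they place $d$ in the exponent of the accuracy. We show that neither cost is necessary. We design an agent that interacts with a history-dependent environment, without resets, and incurs regret $\tilde O(9^d\sqrt{\tau T})+O(\Delta T)$ over any duration $T$. Here $\tau$ bounds the scale of the optimal values, and $\Delta$ is the unknown distortion of the features. The coefficient of $\Delta T$ is an absolute constant. Together with a lower bound, this determines the minimax regret under exact linearity to be $\min\{T,\,2^{\Theta(d)}\sqrt{\tau T}\}$, up to a logarithmic factor. The agent acts greedily with respect to parameters that it has deliberately extrapolated beyond those it considers plausible.

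## 1 Introduction

Many reinforcement learning agents approximate the optimal action value function and nothing else. They maintain no model, and their representations are not closed under Bellman updates. It is natural to ask how much experience such an agent needs when its representation is adequate for this one function.

For linear representations, the mathematical literature gives half an answer. Weisz, Amortila and Szepesvári (2021) proved that, with $d$ features and episodes of length $L$, finding a good policy can require $\min\{e^{\Omega(d)},\Omega(2^L)\}$ samples. They also showed that $\tilde O(L^5d^{L+1}/\epsilon^2)$ simulator queries suffice for accuracy $\epsilon$. Alternatively, one can evaluate the greedy policy of every parameter in a fine net, at a cost of roughly $(L/\epsilon)^{O(d)}$. When the features are few and the horizon is long, both upper bounds are very far from the lower bound. They leave open whether $2^{O(d)}\,\mathrm{poly}(L,1/\epsilon)$ samples suffice.

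We show that they do, and that no simulator is needed. Our starting point is an idea that Dong, Van Roy and Zhou (2022) developed for lookup tables: when prediction errors are summed along the agent's own experience, they cancel from one timestep to the next instead of compounding.

### 1.1 Environments and Features

At each time $t$, the agent has a history $H_t$ and selects an action $A_t$ from a finite set $\mathcal A$. It then receives an observation and a reward $R_{t+1}\in[0,1]$, which extend the history to $H_{t+1}$. Their distribution may depend on all of $(H_t,A_t)$. The observation space is an arbitrary measurable space, and the environment is never reset.

For each action $a$, the agent sees a feature vector $x(H_t,a)\in\mathbb R^d$ of Euclidean norm at most one. It need not know the features of histories that it has not encountered.

### 1.2 Values and Performance

Throughout, we assume that the average-reward Bellman equation has a bounded solution. That is, there are $\lambda_*\in[0,1]$ and a measurable function $Q_*$ such that, for all possible histories $h$ and all actions $a$,

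$$
\lambda_*+Q_*(h,a)=\mathbb E\big[R_{t+1}+V_*(H_{t+1})\,\big|\,H_t=h,A_t=a\big],\qquad |Q_*(h,a)|\le\tau. \tag{1}
$$

Here $V_*(h)=\max_aQ_*(h,a)$, and the bound $\tau\ge1$ is known. The number $\lambda_*$ is the optimal average reward, and $\tau$ plays the role of a horizon. We measure performance by

$$
\mathrm{Regret}(T)=\mathbb E\sum_{t=0}^{T-1}(\lambda_*-R_{t+1}).
$$

Let $e_\theta(h,a)=Q_*(h,a)-\langle\theta,x(h,a)\rangle$. The *distortion* of the features is

$$
\Delta=\min_{\|\theta\|\le\tau}\Big(\sup_{h,a}e_\theta(h,a)-\inf_{h,a}e_\theta(h,a)\Big),
$$

and we write $\theta_*$ for a minimizer. If $Q_*$ is linear with a parameter of norm at most $\tau$, then $\Delta=0$.

### 1.3 An Extrapolating Agent

Our agent maintains a convex set of parameters that contains the true one. It surrounds this set with $2^{O(d)}$ *probes*, each obtained by doubling the displacement of a point from the set's centroid. It acts greedily with respect to one optimistic probe until that probe's temporal differences show a significant shortfall in reward, and then moves to the next. If all optimistic probes fail, the data always suffice to remove a fraction of the set that depends only on $d$.

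### 1.4 Example: Parameters on a Circle

An informal picture explains why extrapolation helps. Ignore noise, and suppose that the candidate parameters form the unit circle. Acting greedily with respect to $w$ reveals the average temporal difference $D$ as a function of the parameter. This function is concave and vanishes at the true parameter. Its value $D(w)$ is the amount by which reward fell short of what $w$ predicted.

Suppose first that $w$ lies on the circle. The agent might observe $D(z)=\min_f(1-\langle f,z\rangle)$, with $f$ ranging over the circle outside a short arc around $w$. This rules out only that arc. A shortfall of $\epsilon$ therefore removes an arc of length about $\sqrt\epsilon$. On a sphere in $\mathbb R^d$, about $\epsilon^{-(d-1)/2}$ such failures could occur.

Now take $w=2f$ with $f$ on the circle, and suppose that $D(w)>0$. If $D$ is negative somewhere in the disk of radius $1/2$, then the convex set $\{D\ge0\}$ misses a third of the circle. Otherwise, concavity makes $D$ positive on the whole disk of radius $1/4$ around $f$. In both cases a constant fraction of the candidates is ruled out, however small the shortfall.

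## 2 Contributions and Related Literature

We discuss in turn our formulation, agent design and performance analysis, and then what the results suggest more broadly.

### 2.1 Formulation

The single stream of experience and the notion of distortion come from Dong et al. (2022). Their agent aggregates histories into finitely many states, which corresponds to indicator features, and they prove a bound of order $T^{4/5}$ plus a constant multiple of distortion per timestep. They do not study general linear features.

Linearity of $Q_*$ suffices for polynomial sample complexity in deterministic systems (Wen and Van Roy, 2013). In stochastic environments, positive results rely on further structure. Examples are linear dynamics (Jin et al., 2020; Wei et al., 2021), approximate closure under Bellman updates (Zanette et al., 2020; Maran et al., 2024), and linearity of both $Q_*$ and $V_*$ (Du et al., 2021). We assume none of these. Without them, exponential lower bounds hold even when action gaps are large (Wang et al., 2021) or the number of actions is polynomial (Weisz, Szepesvári and György, 2022).

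### 2.2 Agent Design

Several components of our agent are familiar. Combining optimism with tests of average Bellman error goes back to Jiang et al. (2017). Convexity of one side of the Bellman equation underlies approximate linear programming (de Farias and Van Roy, 2003). Our measure of progress is that of the center-of-gravity method, and covering a convex body by smaller copies of itself is the theme of the Hadwiger–Boltyanski illumination problem.

The obstacle is that the other side of the Bellman equation is not convex, and it is this side that controls regret. The new step is to act on extrapolated parameters. This converts a violation of the nonconvex side at a probe into a violation of the convex side at a reflected point.

### 2.3 Performance Analysis

Our main result, Theorem 2, gives

$$
\mathrm{Regret}(T)\lesssim 9^d\sqrt{\tau T}+\Delta T,
$$

where $\lesssim$ hides absolute constants and a logarithmic factor in the first term. Theorem 3 shows that the orders $2^{\Theta(d)}$, $\sqrt{\tau T}$ and $\Delta T$ cannot be improved. We know of no published bound under linearity of $Q_*$ alone that is polynomial in the horizon and the inverse accuracy with a degree independent of $d$.

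For episodic problems with a single parameter vector and the usual normalization, Corollary 1 gives sample complexity $2^{O(d)}\,\tilde O(L^2/\epsilon^2)$ episodes. Corollary 2 treats planning when only $V_*$ is linear. For that problem, TensorPlan (Weisz, Amortila, Janzer et al., 2021) has query complexity exponential in the number of actions, whereas ours is nearly linear in that number and exponential only in $d$.

### 2.4 Qualitative Insights

Extrapolation errors in fitted value iteration can multiply at every stage. Our results show that this is avoidable: the exponential price of an unstructured environment can be paid once, as a function of dimension.

Distortion need not be amplified either. Methods with polynomial sample complexity must lose a factor of about $\sqrt d$ on approximation error (Du et al., 2020; Lattimore et al., 2020). With $2^{O(d)}$ samples, which exact linearity already requires, both that factor and any factor of the horizon disappear.

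## 3 Temporal Differences

Let $n=d+1$. A point $z=(\lambda,\theta)\in\mathbb R^n$ specifies an average reward, written $\lambda(z)$, and a value function $V_z(h)=\max_a\langle\theta,x(h,a)\rangle$. An action attaining this maximum is *greedy for $z$*. We write $z_*=(\lambda_*,\theta_*)$.

For an interval of timesteps $I=\{s,\dots,u-1\}$, define

$$
\delta_t(z)=\lambda+\langle\theta,x(H_t,A_t)\rangle-R_{t+1}-V_z(H_{t+1}),\qquad D_I(z)=\sum_{t\in I}\delta_t(z).
$$

The agent can evaluate $D_I$ at every point. Since $V_z(h)$ is a maximum of linear functions of $z$, the function $D_I$ is concave. It is also $3|I|$-Lipschitz.

**Lemma 1.** *If all actions in $I=\{s,\dots,u-1\}$ are greedy for $w$, then*

$$
\sum_{t\in I}\big(\lambda(w)-R_{t+1}\big)=D_I(w)+V_w(H_u)-V_w(H_s).
$$

*Proof.* For a greedy action, $\delta_t(w)=\lambda(w)-R_{t+1}+V_w(H_t)-V_w(H_{t+1})$. Sum over $t\in I$. ∎

The identity holds however inaccurate $V_w$ is. This is what allows the agent to use probes that it knows to be wrong.

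The next lemma controls temporal differences at the true parameter. Let

$$
\xi_t=R_{t+1}+V_*(H_{t+1})-\lambda_*-Q_*(H_t,A_t).
$$

**Lemma 2.** *We have $|\delta_t(z_*)+\xi_t|\le\Delta$ for all $t$. Further, for any agent, any fixed interval $I$ and any $\iota>0$, with probability at least $1-3e^{-\iota}$,*

$$
\Big|\sum_{t\in I}\xi_t\Big|\le10\sqrt{\tau\iota|I|}+24\tau\iota. \tag{2}
$$

Proofs not given in the main text appear in the appendices. We end this section with the reflection step.

**Lemma 3.** *If $D_I(w)>3\beta$ and $D_I(z)\le\beta$, then $D_I(2z-w)<-\beta$.*

*Proof.* The point $z$ is the midpoint of $w$ and $2z-w$. Concavity gives $D_I(2z-w)\le2D_I(z)-D_I(w)$. ∎

## 4 Agent Design and Performance Analysis

We first present an agent that is given the duration and a bound on the distortion. Our main agent uses it as a subroutine and needs neither input.

### 4.1 Known Duration and Distortion

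A *convex body* is a compact convex set with nonempty interior. For a convex body $Z\subset\mathbb R^n$ with centroid $c$, let $Z_\alpha=c+\alpha(Z-c)$.

**Lemma 4.**

*(a) There is a set $W\subset Z_2$ with $|W|\le18^n$ such that, for every $z\in Z$, some $w\in W$ satisfies $2z-w\in Z_{1/2}$.*

*(b) If $Z'\subset Z$ is closed and convex, and some point of $Z_{3/4}$ is not in the interior of $Z'$, then $\mathrm{vol}(Z')\le(1-4^{-n}/e)\,\mathrm{vol}(Z)$.*

The elements of $W$ are the probes. Given a distortion bound $\hat\Delta$ and a confidence parameter $\iota$, the agent uses the threshold

$$
\beta(m)=10\sqrt{\tau\iota m}+25\tau\iota+\hat\Delta m.
$$

**Algorithm 1** (`extrapolated_optimism`). Input: $\tau$, duration $T$, $\hat\Delta$, $\iota$.

Initialize $Z$ to the ball of radius $3\tau$ about the origin of $\mathbb R^n$. Repeat the following *phase*, stopping as soon as $T$ timesteps have elapsed.

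1. Let $c$ be the centroid of $Z$, let $\bar\lambda=\max_{z\in Z}\lambda(z)$, and let $W$ be as in Lemma 4(a). Set $Z'\leftarrow Z$.
2. For each $w\in W$ with $\lambda(w)\ge\bar\lambda$, conduct a *trial*:
   - Act greedily for $w$ until $D_I(w)>3\beta(|I|)$, where $I$ consists of the timesteps of this trial.
   - Set $Z'\leftarrow Z'\cap\{z:D_I(z)\ge-\beta(|I|)\}$.
3. If $Z_{1/2}\subset Z'$, set $Z'\leftarrow Z'\cap\{z:\lambda(z)\le\frac34\bar\lambda+\frac14\lambda(c)\}$.
4. Set $Z\leftarrow Z'$.

Every update preserves convexity. If $Z$ ever has empty interior, the agent acts arbitrarily for the remaining timesteps.

**Theorem 1.** *If $\hat\Delta\ge\Delta$ and $\iota=\log(9\tau T^3)$, then Algorithm 1 satisfies*

$$
\mathrm{Regret}(T)\le1120\cdot9^d\,\iota\sqrt{\tau T}+3\hat\Delta T+1.
$$

### 4.2 Growing the Duration

Our main agent runs Algorithm 1 for increasing durations with decreasing distortion bounds. It retreats when a run performs worse than earlier runs have shown to be possible. Comparisons of this kind are common in model selection (Pacchiano et al., 2020) and in adapting to unknown misspecification (Li and Yang, 2024).

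**Algorithm 2** (`adaptive_extrapolated_optimism`). Input: $\tau$.

Divide time into *periods* of lengths $P=1,2,4,\dots$. At the start of each period, set

$$
\iota=\log(9\tau P^3),\qquad\kappa=1120\cdot9^d\iota\sqrt\tau,\qquad i=0,\qquad\underline\lambda=0.
$$

Repeat the following steps until the period ends.

1. Start a fresh copy of Algorithm 1 with duration $4^i$, distortion bound $\kappa2^{-i}$ and confidence parameter $\iota$. We call this a *block at level $i$*.
2. Abort the block as soon as the sum of $\underline\lambda-R_{t+1}$ over the block exceeds $4\kappa2^i$. In that case, set $i\leftarrow i-1$.
3. If the block instead completes, with average reward $\bar R$, set $\underline\lambda\leftarrow\max\{\underline\lambda,\bar R-\kappa2^{-i}\}$ and $i\leftarrow i+1$.

A block at level zero lasts one timestep and cannot be aborted, so levels remain nonnegative.

**Theorem 2.** *There is an absolute constant $C$ such that, in every environment satisfying (1) and for all $T\ge1$, Algorithm 2 satisfies*

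$$
\mathrm{Regret}(T)\le C\cdot9^d\log(9\tau T^3)\sqrt{\tau T}+60\Delta T.
$$

We state two consequences for episodic Markov decision processes. Episodes have length $L$, rewards lie in $[0,1]$, and initial states are drawn independently from a fixed distribution. Let $Q^*_\ell$ and $V^*_\ell$ be the optimal values at stage $\ell$, and let $J_*=\mathbb E V_1^*(s_1)$. Regret over $K$ episodes is $KJ_*$ minus the expected total reward. In both corollaries, $\|\varphi_\ell\|\le1$ and $\|\theta\|\le B$, where $B\ge L$ is known.

**Corollary 1.** *If $Q^*_\ell(s,a)=\langle\theta,\varphi_\ell(s,a)\rangle$ for all $\ell,s,a$, then an online agent attains regret $O\big(9^d\sqrt{BLK}\log(2BK)\big)$.*

Under the usual normalization $B=O(L\sqrt d)$, this is $2^{O(d)}\,\tilde O(L\sqrt K)$. Hence, after $K=2^{O(d)}\,\tilde O(L^2/\epsilon^2)$ episodes, the policy followed in a uniformly random episode is $\epsilon$-optimal in expectation.

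**Corollary 2.** *Suppose only that $V^*_\ell(s)=\langle\theta,\varphi_\ell(s)\rangle$. If the agent may simulate $m$ transitions for each action at every state it visits, then it can attain regret*

$$
O\Big(9^d\sqrt{BLK}\log(2BK)+L^2K\sqrt{\log(2|\mathcal A|LK)/m}\Big).
$$

In particular, $2^{O(d)}\,\tilde O(|\mathcal A|)\,\mathrm{poly}(B,1/\epsilon)$ queries suffice for average suboptimality $\epsilon$.

### 4.3 Limits on Performance

**Theorem 3.** *Let $d\ge3$, $\tau\ge1$ and $T\ge40\tau$. For every agent, there is a finite Markov decision process satisfying (1), with $d$ features and $\Delta=0$, in which*

$$
\mathrm{Regret}(T)\ge\tfrac1{640}\min\big\{T,\ e^{(d-1)/128}\sqrt{\tau T}\big\}.
$$

*Further, for every $\Delta\in[0,1]$ and every agent, there is an environment with distortion $\Delta$ in which $\mathrm{Regret}(T)\ge\Delta T/2$.*

The construction adapts the nearly orthogonal features of Weisz, Amortila and Szepesvári (2021) and Wang et al. (2021). Its purpose is to show that the exponential factor multiplies $\sqrt{\tau T}$ and is not merely a start-up cost.

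## 5 Closing Remarks

Under linearity of $Q_*$ alone, regret has the same dependence on $\tau$ and $T$ as in a finite Markov decision process, with $2^{\Theta(d)}$ in place of the number of state-action pairs.

Several questions remain. The bases of the exponentials in Theorems 2 and 3 differ, and the lower bound uses exponentially many actions. Our results concern statistical efficiency, and we have not tried to make the computation of centroids and probes efficient. The agent also needs to know $\tau$.

Finally, our episodic corollaries allow the features to vary with the stage but use one parameter vector, as in Weisz, Amortila and Szepesvári (2021). Unrelated parameters at different stages are covered only by increasing the dimension to $dL$. We do not know whether $2^{O(d)}\,\mathrm{poly}(L)\sqrt K$ regret is attainable in that variant.

## Appendix A. Proofs of the Upper Bounds

### A.1 Proof of Lemma 2

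From the definitions,

$$
\delta_t(z_*)+\xi_t=\big(V_*(H_{t+1})-V_{z_*}(H_{t+1})\big)-e_{\theta_*}(H_t,A_t).
$$

Both the parenthesized difference and $e_{\theta_*}(H_t,A_t)$ lie in $[\inf e_{\theta_*},\sup e_{\theta_*}]$, an interval of length $\Delta$. This proves the first claim.

The second claim is an exponential version of the standard total-variance argument. Let $\mathbb E_t$ condition on everything up to and including $A_t$, so that $\mathbb E_t\xi_t=0$. Put $U_t=\tau-V_*(H_t)\in[0,2\tau]$, and let $\sigma_t^2$ be the conditional variance of $U_{t+1}$.

By (1), $\mathbb E_tU_{t+1}\ge U_t-1$. Convexity of the square gives $(\mathbb E_tU_{t+1})^2\ge U_t^2-2U_t$, and therefore

$$
\mathbb E_tU_{t+1}^2-U_t^2\ge\sigma_t^2-4\tau. \tag{3}
$$

Also, $|\xi_t|\le3\tau$ and $\mathbb E_t\xi_t^2\le\frac12+2\sigma_t^2$. The square is $4\tau$-Lipschitz on $[0,2\tau]$, so the conditional variance of $U_{t+1}^2$ is at most $16\tau^2\sigma_t^2$.

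Fix $\eta$ with $|\eta|\le1/(24\tau)$, and let

$$
Y_t=\eta\xi_t-6\eta^2\big(U_{t+1}^2-\mathbb E_tU_{t+1}^2\big).
$$

Then $\mathbb E_tY_t=0$, $|Y_t|\le1$, and

$$
\mathbb E_tY_t^2\le\eta^2+4\eta^2\sigma_t^2+1152\,\eta^4\tau^2\sigma_t^2\le\eta^2+6\eta^2\sigma_t^2.
$$

Using (3) and the inequality $e^y\le1+y+y^2$ for $|y|\le1$, we obtain

$$
\mathbb E_t\exp\big(\eta\xi_t-6\eta^2(U_{t+1}^2-U_t^2)\big)\le\exp(\eta^2+24\tau\eta^2)\le\exp(25\tau\eta^2).
$$

We iterate this over $I$. The squares telescope, and $6\eta^2\cdot4\tau^2\le1/24$, so

$$
\mathbb E\exp\Big(\eta\sum_{t\in I}\xi_t\Big)\le\exp\big(25\tau\eta^2|I|+1/24\big).
$$

For $\eta>0$, Markov's inequality applied to $\pm\eta$ shows that $|\sum_{t\in I}\xi_t|\le25\tau\eta|I|+\iota/\eta$, except with probability $2e^{1/24-\iota}\le3e^{-\iota}$. Choosing $\eta=\min\{1/(24\tau),\sqrt{\iota/(25\tau|I|)}\}$ gives (2). ∎

### A.2 Proof of Lemma 4

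We use two classical facts about a convex body $Z\subset\mathbb R^n$.

- Every closed halfspace that contains the centroid of $Z$ contains at least a $1/e$ fraction of its volume (Grünbaum, 1960).
- If the centroid is the origin, then $\mathrm{vol}(Z\cap-Z)\ge2^{-n}\mathrm{vol}(Z)$ (Milman and Pajor, 2000).

Both claims of the lemma are invariant under translation, so assume that $c=0$.

(a) Let $S=Z\cap-Z$. Consider a set $F\subset Z$ in which the difference of any two distinct points lies outside $S/4$. The sets $f+S/8$, for $f\in F$, are disjoint and contained in $\frac98Z$. Hence

$$
|F|\le9^n\,\mathrm{vol}(Z)/\mathrm{vol}(S)\le18^n.
$$

Take $F$ maximal and let $W=2F$. By maximality, each $z\in Z$ has some $f\in F$ with $z-f\in S/4$. Then $2z-2f\in S/2\subset Z_{1/2}$.

(b) We may assume that $Z'$ has positive volume. Let $y\in Z_{3/4}$ lie outside the interior of $Z'$. By separation, there is a closed halfspace that contains $y$ and whose interior misses $Z'$. The body $y+Z/4$ is contained in $Z$ and has centroid $y$. By Grünbaum's inequality, its intersection with the halfspace has volume at least $4^{-n}\mathrm{vol}(Z)/e$. ∎

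### A.3 A Pathwise Bound and the Proof of Theorem 1

The following statement allows Algorithm 1 to begin after any history, as Algorithm 2 requires.

**Proposition 1.** *Suppose that Algorithm 1 is started at any time, with $\hat\Delta\ge\Delta$ and $\iota\ge\log(9\tau T)$, and has run for $t\le T$ timesteps. If (2) holds for every interval within these timesteps, then the sum of $\lambda_*$ minus the reward over these timesteps is at most*

$$
1120\cdot9^d\iota\sqrt{\tau t}+3\hat\Delta t.
$$

*Proof.* Let $G$ be the ball of radius $1/(3T)$ about $z_*$. Since $\|z_*\|\le\sqrt2\,\tau$, the initial set contains $G$. Lemma 2 and the Lipschitz bound on $D_I$ give, for all $z\in G$ and all intervals $I$ in the run,

$$
|D_I(z)|\le10\sqrt{\tau\iota|I|}+24\tau\iota+\Delta|I|+1\le\beta(|I|). \tag{4}
$$

**The ball $G$ is never cut.** Suppose that $G\subset Z$ at the start of a phase, and fix $z\in G$. By (4), $z$ survives Step 2.

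Suppose that the cut in Step 3 is made, so that $Z_{1/2}\subset Z'$ after Step 2. Choose $w\in W$ with $y=2z-w\in Z_{1/2}$. If $\lambda(w)\ge\bar\lambda$, then $w$ had a trial, which ended with $D_I(w)>3\beta(|I|)$. Lemma 3 and (4) would give $D_I(y)<-\beta(|I|)$, contradicting $y\in Z'$. Hence $\lambda(w)<\bar\lambda$.

Since $y\in Z_{1/2}$, we also have $\lambda(y)\le\frac12(\bar\lambda+\lambda(c))$. It follows that

$$
\lambda(z)=\tfrac12\big(\lambda(w)+\lambda(y)\big)\le\tfrac34\bar\lambda+\tfrac14\lambda(c),
$$

so $z$ survives Step 3 as well. By induction, $G\subset Z$ throughout.

**There are few trials.** Every completed phase meets the condition of Lemma 4(b). If the cut in Step 3 is not made, then $Z'$ misses a point of $Z_{1/2}\subset Z_{3/4}$. If it is made, let $\bar z$ maximize $\lambda$ over $Z$. The point $c+\frac34(\bar z-c)$ lies on the cutting hyperplane, so it is not in the interior of $Z'$.

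The initial volume is $(9\tau T)^n\,\mathrm{vol}(G)$. Thus at most $e\,4^nn\log(9\tau T)$ phases are completed, and at most $3\cdot4^nn\iota$ are started. The number $J$ of trials therefore satisfies

$$
J\le3n\cdot72^n\iota=216(d+1)72^d\iota\le(28\cdot9^d)^2\iota,
$$

where the last step uses $(d+1)(8/9)^d\le3.6$.

**Each trial has small regret.** Consider a trial of a probe $w$ that has lasted $m$ timesteps, whether or not it has ended. Since $z_*\in Z$, we have $\lambda(w)\ge\bar\lambda\ge\lambda_*$. Since $w\in Z_2=2Z-c$, we have $\|w\|\le9\tau$, and hence $|V_w|\le9\tau$.

The stopping condition was not met after $m-1$ timesteps. We apply Lemma 1 to those timesteps and charge one for the last. The regret of the trial is then at most

$$
3\beta(m)+18\tau+1\le30\sqrt{\tau\iota m}+94\tau\iota+3\hat\Delta m.
$$

It is also at most $m$. Since $\min\{m,94\tau\iota\}\le10\sqrt{\tau\iota m}$, it is at most $40\sqrt{\tau\iota m}+3\hat\Delta m$.

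Summing over trials and applying the Cauchy–Schwarz inequality bounds the total by $40\sqrt{\tau\iota Jt}+3\hat\Delta t$. Substituting the bound on $J$ completes the proof. ∎

**Proof of Theorem 1.** There are at most $T^2$ intervals. By Lemma 2, inequality (2) holds for all of them except with probability $3T^2e^{-\iota}\le1/T$. The exceptional event contributes at most one to regret, and Proposition 1 applies on its complement. ∎

### A.4 Proof of Theorem 2

The claim is trivial if $\Delta>1$, so assume that $\Delta\le1$. Fix a period of length $P$, and suppose that (2) holds for all intervals within it. This fails with probability at most $1/P$, which contributes at most one to regret. We bound the regret over the first $t\le P$ timesteps of the period.

A block at level $i\ge1$ can start only after a block at level $i-1$ has completed. Hence every block started in these timesteps satisfies $2^i\le2\sqrt t$ and $4^i\le P^3$. In particular, the condition on $\iota$ in Proposition 1 holds.

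**The estimate $\underline\lambda$ never exceeds $\lambda_*$.** For an interval $I$ of length $m$, the definition of $\xi$ and the inequality $Q_*\le V_*$ give

$$
\sum_{s\in I}(R_{s+1}-\lambda_*)\le\min\Big\{m,\ \sum_{s\in I}\xi_s+2\tau\Big\}\le16\sqrt{\tau\iota m}\le\kappa\sqrt m.
$$

Thus $\bar R-\kappa2^{-i}\le\lambda_*$ for every completed block.

**The initial ascent.** Call level $i$ *valid* if $\kappa2^{-i}\ge\Delta$. Level zero is valid. Let $j$ be the largest valid level, with $j=\infty$ if $\Delta=0$.

By Proposition 1, every prefix of a block at a valid level $i$ has regret at most $\kappa2^i+3\kappa2^{-i}4^i=4\kappa2^i$. Since $\underline\lambda\le\lambda_*$, such a block is never aborted. The period therefore begins with one block at each of the levels $0,1,\dots,j$, as far as time permits. These blocks have total regret at most $16\kappa\sqrt t$.

**The remaining blocks.** Suppose that the first block at level $j$ completes. By maximality of $j$, we have $\kappa2^{-j}<2\Delta$. From then on,

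$$
\underline\lambda\ge\lambda_*-5\kappa2^{-j}\ge\lambda_*-10\Delta,
$$

and the level never falls below $j$. By the abort rule, a later block at level $i$ that lasts $m$ timesteps has regret at most

$$
10\Delta m+4\kappa2^i+1\le10\Delta m+5\kappa2^i\le10\Delta m+10\Delta\,4^i.
$$

The sum of $4^i$ over completed blocks is at most $t$. Match each aborted or unfinished block at level $i$ with the most recent completed block at level $i-1$. Levels move in unit steps, so distinct blocks receive distinct partners. The sum of $4^i$ over aborted or unfinished blocks is therefore at most $4t$. The remaining blocks thus contribute at most $10\Delta t+50\Delta t$.

**Summing over periods.** The first $t$ timesteps of a period contribute at most $17\kappa\sqrt t+60\Delta t$ in expectation. Every period that starts before time $T$ has $P\le T$, and the square roots of these lengths sum to at most $3.5\sqrt T$. The theorem follows with $C=7\cdot10^4$. ∎

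### A.5 Proofs of the Corollaries

Concatenate the episodes into a stream of $T=LK$ timesteps. At stage $\ell$ and state $s$, define

$$
\lambda_*=J_*/L,\qquad Q_*=Q_\ell^*(s,a)-(L-\ell+1)\lambda_*.
$$

For $\ell<L$, equation (1) is the episodic Bellman equation. For $\ell=L$, it holds because the next value, $V_1^*(s_1)-J_*$, has mean zero. Also $|Q_*|\le L$, and the two notions of regret coincide.

For Corollary 1, take the features and parameter

$$
x=\tfrac1{\sqrt2}\Big(\varphi_\ell(s,a),\,-\tfrac{L-\ell+1}{L}\Big),\qquad\theta_*=\sqrt2\,(\theta,J_*).
$$

Theorem 2 applies with $d+1$ features, $\tau=2B$ and $\Delta=0$.

For Corollary 2, let $\hat r$ and $\hat\varphi$ be the averages of the reward and of $\varphi_{\ell+1}(s')$ over the $m$ simulated transitions of an action, with $\varphi_{L+1}=0$. Regard these averages as part of the observation. They do not affect the real transition, so (1) still holds. Take

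$$
x=\tfrac1{\sqrt3}\Big(\hat\varphi,\,\hat r,\,-\tfrac{L-\ell+1}{L}\Big),\qquad\theta'=\sqrt3\,(\theta,1,J_*),\qquad\tau=3B.
$$

The error $e_{\theta'}$ is, up to sign, the deviation from its mean of an average of $m$ independent variables in $[0,L]$. Let $\eta=L\sqrt{\log(2|\mathcal A|T^2)/(2m)}$. By Hoeffding's inequality, all $|\mathcal A|T$ errors are at most $\eta$ in magnitude, except with probability $1/T$.

Consider the environment in which any pair $(\hat\varphi,\hat r)$ with a larger error is replaced by its expectation. It has distortion at most $2\eta$. It can be coupled to agree with the original with probability at least $1-1/T$, so the two regrets differ by at most one. Theorem 2 gives the result. ∎

## Appendix B. Proof of Theorem 3

### B.1 Environment Dynamics

Let $N=\max\{2,\lfloor e^{(d-1)/64}\rfloor\}$. There are unit vectors $f_1,\dots,f_N\in\mathbb R^{d-1}$ with $|\langle f_j,f_k\rangle|\le1/4$ for $j\ne k$. For $N=2$, take orthogonal vectors. Otherwise, take normalized random sign vectors. Each pair violates the condition with probability at most $2e^{-(d-1)/32}$, so a union bound applies.

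Let $b_{jk}=\langle f_j,f_k\rangle\mathbf 1\{j\ne k\}$, and set

$$
m=\lfloor\tau\rfloor,\qquad M=\lceil T/m\rceil\ge40,\qquad\epsilon=\tfrac1{16}\min\big\{1,\sqrt{N/M}\big\}.
$$

We define environments indexed by $i\in\{1,\dots,N\}$, each with $N$ actions. Time is divided into rounds of $m$ timesteps. A round begins with a previous choice $j$ and a bit $y$, initially $j=1$ and $y=0$. The first action of the round is the new choice $k$, and its later actions have no effect. Every timestep of the round pays reward $y$. The last transition of the round reveals the next bit, which equals one with probability

$$
p_i(j,k)=\tfrac12+\epsilon\big(b_{jk}+\mathbf 1\{k=i\}\big).
$$

### B.2 Values and Features

Let $u\in\{1,\dots,m\}$ count the timesteps left in the round, including the current one. Define

$$
\lambda_*=\tfrac12+\epsilon,\qquad Q_*=u(y-\lambda_*)+m\epsilon\big(\langle f_i,f_k\rangle+b_{jk}-1\big).
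$$

At the start of a round, the value of action $i$ exceeds that of any $k\ne i$ by

$$
m\epsilon\big(1+b_{ji}-\langle f_i,f_k\rangle-b_{jk}\big)\ge m\epsilon/4. \tag{5}
$$

The value at the start of a round is therefore $V_*=m(y-\lambda_*)+m\epsilon b_{ji}$.

For $u>1$, the Bellman equation in (1) is immediate. For $u=1$, its right-hand side is

$$
y+m\big(p_i(j,k)-\lambda_*\big)+m\epsilon b_{ki}=y+m\epsilon\big(b_{jk}+\mathbf 1\{k=i\}+b_{ki}-1\big).
$$

This equals $\lambda_*+Q_*$, because $\langle f_i,f_k\rangle=b_{ki}+\mathbf 1\{k=i\}$. Also $|Q_*|\le m\le\tau$.

Finally, $Q_*=\langle\theta_i,x\rangle$ with

$$
x=\sqrt2\,\Big(\epsilon f_k,\ \tfrac um(y-\lambda_*)+\epsilon(b_{jk}-1)\Big),\qquad\theta_i=\tfrac m{\sqrt2}(f_i,1).
$$

The features do not depend on $i$. They satisfy $\|x\|^2\le2\big((1/16)^2+(41/64)^2\big)\le1$, and $\|\theta_i\|=m\le\tau$. Hence $\Delta=0$.

### B.3 Bounding the Regret

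Let $M_i$ count the rounds, among the first $M$, in which the agent chooses $i$. All of these choices occur before time $T$. Summing (1) shows that, in environment $i$,

$$
\mathrm{Regret}(T)=\mathbb E_i\sum_{t<T}\big(V_*(H_t)-Q_*(H_t,A_t)\big)+\mathbb E_iV_*(H_T)-V_*(H_0).
$$

We have $V_*\ge-m\lambda_*-\frac32m\epsilon$ everywhere, and $V_*(H_0)\le-m\lambda_*+\frac14m\epsilon$. With (5), this gives

$$
\mathrm{Regret}(T)\ge\tfrac{m\epsilon}4\big(M-\mathbb E_iM_i\big)-2m\epsilon. \tag{6}
$$

We now use the averaging argument of Auer et al. (2002). Let $\mathbb E_0$ refer to the environment with bit probabilities $\frac12+\epsilon b_{jk}$. It differs from environment $i$ only when $k=i$. The Kullback–Leibler divergence between the two bit distributions is then at most $\epsilon^2/(p_i(1-p_i))\le5\epsilon^2$. The chain rule and Pinsker's inequality give

$$
\mathbb E_iM_i\le\mathbb E_0M_i+M\sqrt{\tfrac52\epsilon^2\,\mathbb E_0M_i}.
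$$

Since $\sum_i\mathbb E_0M_i=M$, averaging over $i$ and applying Jensen's inequality shows that some $i$ satisfies

$$
\mathbb E_iM_i\le\frac MN+M\epsilon\sqrt{\frac{5M}{2N}}\le0.6M.
$$

For this $i$, inequality (6) and $M\ge40$ yield

$$
\mathrm{Regret}(T)\ge m\epsilon\Big(\frac M{10}-2\Big)\ge\frac{m\epsilon M}{20}\ge\frac1{320}\min\big\{T,\sqrt{NmT}\big\}.
$$

The first claim follows from $N\ge\frac12e^{(d-1)/64}$ and $m\ge\tau/2$.

For the second claim, take two actions and let all features be zero. For a fixed action sequence $(a_t)$, let $R_{t+1}=\Delta\,\mathbf 1\{A_t=a_t\}$. Then (1) holds with $\lambda_*=\Delta$ and $Q_*(H_t,a)=-\Delta\,\mathbf 1\{a\ne a_t\}$, and the distortion is $\Delta$. Averaged over a uniformly random sequence, the regret of any agent is $\Delta T/2$, so some sequence gives at least this much. ∎
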